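# Exact Rate and Range of Graph Laplacian Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auffenberg, Bresch, Melnyk and Steidl learn Mahalanobis distances between the samples and between the features of an unlabeled dataset by power iteration on graph Laplacians. We ask how slow the data can make this iteration and which metrics it can produce. First, we show that the worst convergence factor over all $m\times n$ datasets is exactly $\tan^2(\theta_m/2)\tan^2(\theta_n/2)$, where $\theta_m$ is the maximal angle of the cone of Euclidean distance matrices on $m$ points. We compute this angle for $m=3$ and all $m\ge10$. Second, we characterize the metrics that can be learned. Each of them is within a factor $\sqrt2$ of a weighted Euclidean distance, and this constant is optimal. For data of large stable rank without outlying entries, the learned metric is asymptotically independent of the signs of the centered data.

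## 1 Introduction

Consider a dataset $X\in\mathbb R^{m\times n}$, $m,n\ge3$, whose columns $X_i$ are samples and whose rows $X^k$ are features. Clustering requires a distance between samples, and without labels it has to be extracted from $X$ itself. Huizing, Cantini and Peyré [11] do this by requiring that the distances between samples and between features induce each other through optimal transport. Auffenberg, Bresch, Melnyk and Steidl [1, Section 5] found a linear version of this principle. With $M_A^2(x,y):=(x-y)^{\mathrm T}A(x-y)$, they consider the graph Laplacians

$$
\begin{aligned}
\mathcal F(A)&:=\sum_{i<j}M_A^2(X_i,X_j)\,(e_i-e_j)(e_i-e_j)^{\mathrm T},\\
\mathcal G(B)&:=\sum_{k<\ell}M_B^2(X^k,X^\ell)\,(e_k-e_\ell)(e_k-e_\ell)^{\mathrm T}.
\end{aligned}\tag{1}
$$

Let $\mathcal T:=\mathcal G\circ\mathcal F$. We call a positive semidefinite $A\ne0$ with $\mathcal T(A)=\lambda A$, $\lambda>0$, a *learned matrix*. It is computed by the power iteration

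$$
A^{t+1}=\mathcal T(A^t)/\|\mathcal T(A^t)\|_\infty. \tag{2}
$$

For generic data, the Perron–Frobenius theorem shows that the largest eigenvalue $\lambda_1$ of $\mathcal T$ is simple and belongs to a learned matrix [1, Theorem 22]. This gives no quantitative bound on the second eigenvalue $\lambda_2$, and it does not say what the metric looks like. In the experiments of [1], the learned distances often resemble the Euclidean one. We are not aware of further results on this model.

We answer two questions. The first is how slowly (2) can converge. We determine the maximum of $\lambda_2/\lambda_1$ over all datasets with $\mathcal T\neq0$ in terms of the maximal angle between Euclidean distance matrices. For $m,n\ge10$ the result reads

$$
\max_X\frac{\lambda_2}{\lambda_1}
=\frac{4}{\Big(1+\sqrt{\frac{m+6}{m-2}}\Big)\Big(1+\sqrt{\frac{n+6}{n-2}}\Big)}. \tag{3}
$$

The second question is which metrics can be learned. We show that the learned matrices are exactly the Laplacians of nonzero Euclidean distance matrices of embedding dimension less than $n$. Consequently, the model changes distances by at most a factor $\sqrt2$ beyond reweighting the features.

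Our upper bound rests on the theorem of Birkhoff and Hopf [2, 4, 10]; see [13] for its use on the semidefinite cone. The observation that scalings do not expand Hilbert's metric comes from the analysis of Sinkhorn's algorithm [5] and its matrix analogue [7]. What is new is that the resulting bound is attained by an eigenvalue of $\mathcal T$, and that it can be evaluated. Maximal angles of cones are studied in [12], and for copositive matrices in [8]. For Euclidean distance matrices, angles with the central ray were found in [9], but we have not found the maximal angle in the literature.

**Outline of the paper.** Section 2 factorizes $\mathcal F$ and $\mathcal G$ through Euclidean distance matrices. The maximal angle between such matrices is computed in Section 3. In Section 4, we derive the exact worst-case rate. Section 5 describes the learned metrics. The Birkhoff–Hopf theorem is recalled in Appendix A.

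## 2 Graph Laplacians and Euclidean Distance Matrices

As in [1], $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms. The spectral norm is $\|\cdot\|_{\mathrm{op}}$. Let $P_m$ be the orthogonal projection onto $V_m:=\mathbf 1_m^\perp$, and set

$$
\mathbb S_m:=\{K\in\mathbb R^{m\times m}:K=K^{\mathrm T},\ K\mathbf 1_m=0\},\qquad
\mathbb K_m:=\{K\in\mathbb S_m:K\succeq0\}.
$$

The interior $\mathbb K_m^\circ$ of $\mathbb K_m$ in $\mathbb S_m$ consists of the matrices that are positive definite on $V_m$. For $K\in\mathbb S_m$ and $x\in\mathbb R^m$, we define vectors indexed by the pairs $k<\ell$,

$$
\delta(K)_{k\ell}:=K_{kk}+K_{\ell\ell}-2K_{k\ell},\qquad \delta(x)_{k\ell}:=(x_k-x_\ell)^2 .
$$

Then $\mathbb E_m:=\delta(\mathbb K_m)$ is the cone of (squared) *Euclidean distance matrices*. Its elements are the finite sums of vectors $\delta(x)$, $x\in V_m$.

The map $L(w):=\sum_{k<\ell}w_{k\ell}(e_k-e_\ell)(e_k-e_\ell)^{\mathrm T}$ is a linear bijection onto $\mathbb S_m$. We put $\Lambda_m:=L\circ\delta$, so that

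$$
\langle\Lambda_m(K),K'\rangle=\langle\delta(K),\delta(K')\rangle,\qquad
x^{\mathrm T}\Lambda_m(K)x=\langle\delta(K),\delta(x)\rangle. \tag{4}
$$

For symmetric $A$, we have $\mathcal F(A)=\Lambda_n(P_nX^{\mathrm T}AXP_n)$. With the *centered data* $Y:=P_mXP_n$, this gives

$$
\mathcal F(A)=\Lambda_n(Y^{\mathrm T}AY),\qquad \mathcal G(B)=\Lambda_m(YBY^{\mathrm T}),\qquad A\in\mathbb S_m,\ B\in\mathbb S_n. \tag{5}
$$

If $Y=0$, then $\mathcal T=0$. **From now on, we assume $Y\ne0$.**

Let $D_{k\ell,ij}:=(X_{ki}-X_{kj}-X_{\ell i}+X_{\ell j})^2$. Then (1) yields

$$
\mathcal T(L(w))=L(DD^{\mathrm T}w). \tag{6}
$$

Hence $\mathcal T$ is diagonalizable on $\mathbb S_m$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. Since $Y\neq 0$, we have $D\ne0$ and $\lambda_1>0$.

**Lemma 1.** *For $K\in\mathbb S_m$, let $\omega(K)_k:=\operatorname{tr}K+mK_{kk}$ and $\Lambda_m^0(K):=P_m\operatorname{diag}(\omega(K))P_m$. Then*

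$$
\Lambda_m(K)=\Lambda_m^0(K)+2K .
$$

*In particular, $\Lambda_m(K)\succeq(\operatorname{tr}K)P_m$ for $K\in\mathbb K_m$, and $\Lambda_m$ maps $\mathbb K_m\setminus\{0\}$ into $\mathbb K_m^\circ$.*

*Proof:* Let $x,y\in V_m$. Expanding $\frac12\sum_{k,\ell}(x_k-x_\ell)^2(y_k-y_\ell)^2$ gives

$$
\langle\delta(x),\delta(y)\rangle=\|x\|_2^2\|y\|_2^2+m\sum_kx_k^2y_k^2+2\langle x,y\rangle^2. \tag{7}
$$

By (4), this is the assertion for $K=yy^{\mathrm T}$, and these matrices span $\mathbb S_m$. ∎

In view of (7), the next lemma is the classical bound on the sample kurtosis [3]. We include a short proof.

**Lemma 2.** *For $x\in V_m$, it holds that $\|\delta(x)\|_2^2\le\frac{m^2}{m-1}\|x\|_2^4$.*

*Proof:* The squared distances $u,v_1,v_2$ between three points on a line satisfy

$$
u^2+v_1^2+v_2^2=2(uv_1+uv_2+v_1v_2). \tag{8}
$$

We sum over all triples of indices. Each pair lies in $m-2$ triples, and two distinct pairs lie in at most one common triple. Thus $(m-2)\|\delta(x)\|_2^2\le\|\delta(x)\|_1^2-\|\delta(x)\|_2^2$. Finally, $\|\delta(x)\|_1=m\|x\|_2^2$. ∎

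## 3 Maximal Angle Between Euclidean Distance Matrices

Let $\theta_m$ be the largest angle between $\delta(x)$ and $\delta(y)$ for unit vectors $x,y\in V_m$. By (7), it is smaller than $\pi/2$. Writing elements of $\mathbb E_m$ as sums of vectors $\delta(x)$ and using the triangle inequality, we get

$$
\cos\theta_m\,\|u\|_2\|v\|_2\le\langle u,v\rangle\le\|u\|_2\|v\|_2\qquad\text{for all }u,v\in\mathbb E_m. \tag{9}
$$

So $\theta_m$ is the maximal angle of the whole cone. We use the abbreviations

$$
\kappa_m:=\frac1{\cos\theta_m},\qquad
\tau_m:=\tan^2\frac{\theta_m}2=\frac{\kappa_m-1}{\kappa_m+1},\qquad
\mu_m:=\frac12\Big(1+\sqrt{\frac{m+6}{m-2}}\Big).
$$

We start with configurations in which all but two points coincide.

**Lemma 3.** *Let $\vartheta$ be the largest angle between $\delta(x)$ and $\delta(y)$ over nonconstant $x,y\in\mathbb R^m$ that are both constant on $\{3,\dots,m\}$. Then $\tan^2(\vartheta/2)=1/\mu_m$. With $\nu_m:=\sqrt{2\mu_m-1}$, the angle is attained by*

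$$
x=(\nu_m+1,\nu_m-1,0,\dots,0)^{\mathrm T},\qquad y=(\nu_m-1,\nu_m+1,0,\dots,0)^{\mathrm T}.
$$

*Proof:* Write $\mu=\mu_m\in(1,2]$ and $s:=\sqrt{2/(m-2)}$, so that $s^2=\mu(\mu-1)$. Put $u:=(x_1-x_2)^2$, $v_1:=(x_1-x_3)^2$ and $v_2:=(x_2-x_3)^2$. The map

$$
\delta(x)\mapsto z:=\big(u,\ (v_1+v_2)/s,\ (v_1-v_2)/s\big)
$$

preserves inner products, and (8) becomes $z_1^2-2sz_1z_2+s^2z_3^2=0$.

This quadratic form has the eigenvalue $1-\mu$ with eigenvector $(s,\mu,0)$. Its other eigenvalues are $\mu$ and $\mu(\mu-1)\le\mu$. The component $z_\parallel$ of $z$ along $(s,\mu,0)$ is positive, and the orthogonal part satisfies $\mu(\mu-1)\|z_\perp\|_2^2\le(\mu-1)z_\parallel^2$. Hence the angle between $z$ and this axis is at most $\arctan\mu^{-1/2}$, which proves the upper bound.

The given vectors are mapped to $\frac4s(s,\mu,\pm\nu_m)$, and $\nu_m^2/(s^2+\mu^2)=1/\mu$. ∎

For $m\ge10$, these configurations are globally optimal.

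**Theorem 4.** *For all $m\ge3$, we have*

$$
\underline\kappa_m:=\frac{m+\sqrt{(m-2)(m+6)}}2\ \le\ \kappa_m\ \le\ \frac{m^2}{m-1}=:\overline\kappa_m .
$$

*If $m=3$ or $m\ge10$, then $\kappa_m=\underline\kappa_m$, that is, $\tau_m=1/\mu_m$.*

*Proof:* The upper bound follows from (7) and Lemma 2. Since $(\mu_m+1)/(\mu_m-1)=1+(m-2)\mu_m=\underline\kappa_m$, Lemma 3 gives the lower bound and settles $m=3$.

Let $m\ge10$ and let the unit vectors $x,y\in V_m$ attain $\theta_m$. By Lemma 3, it suffices to find $m-2$ indices on which both are constant. Put $\kappa:=\kappa_m$, $c:=\langle x,y\rangle$, $p_k:=x_ky_k$ and

$$
a:=3+m\sum_kx_k^4,\qquad b:=3+m\sum_ky_k^4,\qquad \varepsilon:=2c^2+m\sum_kp_k^2 .
$$

By (7), we have $\sqrt{ab}=\kappa(1+\varepsilon)$.

1\. *A priori bounds.* One checks that $\underline\kappa_m=m+1-4/(\underline\kappa_m+1)$ and $\underline\kappa_m\ge5+4\sqrt2>10.65$. Since $\overline\kappa_m=m+1+\frac1{m-1}$, it follows that

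$$
\kappa>m+0.65,\qquad \overline\kappa_m-\kappa\le\tfrac19+\tfrac4{11.65}<0.46 .
$$

Let $d:=2\overline\kappa_m-a-b$. By Lemma 2, $d\ge0$ and $a,b\ge\overline\kappa_m-d$. From $\sqrt{ab}\le\overline\kappa_m-d/2$, we obtain

$$
d/2+\kappa\varepsilon<0.46. \tag{10}
$$

Thus $d<0.92$ and $a,b>10$. The numbers $q_x:=(1+\varepsilon)/a$ and $q_y:=(1+\varepsilon)/b$ therefore satisfy

$$
q_x,\,q_y\le\frac{\overline\kappa_m}{\kappa\min\{a,b\}}\le\frac{1+d/10}{10.65}. \tag{11}
$$

2\. *Each vector has one dominant entry.* Let $x_i^2=1-z/m$ be the largest of the $x_k^2$. We have

$$
m\sum_kx_k^4=a-3\ge m-2+\tfrac1m-d.
$$

Comparing with $\sum_kx_k^4\le x_i^2$ gives $z<3$. Comparing with $\sum_kx_k^4\le(1-z/m)^2+(z/m)^2$ gives

$$
2z-(2z^2-1)/m\le2+d .
$$

Suppose that $z\ge1.07+d$. As $m\ge10$, the last inequality then implies $2z-z^2/5\le1.9+d$. But $2z-z^2/5$ increases on $[0,3]$, has slope at least $1$ on $[0,2]$, and exceeds $1.9$ at $z=1.07$. This is a contradiction, so $z<1.07+d$.

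The same argument applies to $y$. Let $j$ be the index of its largest squared entry, and fix distinct $k,\ell\notin\{i,j\}$. Then $m(x_k^2+x_kx_\ell+x_\ell^2)\le\frac32z$, and (11) yields

$$
\begin{aligned}
\alpha_x&:=1-q_x\big(3+m(x_k^2+x_kx_\ell+x_\ell^2)\big)\\
&\ \ge1-\frac{(1+d/10)(4.605+1.5d)}{10.65}\ge0.56-0.2d>0 .
\end{aligned}\tag{12}
$$

The analogous number $\alpha_y$ obeys the same bound.

3\. *The remaining entries coincide.* We differentiate the logarithm of the cosine on $V_m\times V_m$ using (7). At the minimizer, each of the expressions

$$
(1-3q_x)x_k+2cy_k+mp_ky_k-mq_xx_k^3,\qquad
(1-3q_y)y_k+2cx_k+mp_kx_k-mq_yy_k^3
$$

is independent of the index $k$. Take their differences for our indices $k,\ell$, multiply by $\xi:=x_k-x_\ell$ and $\eta:=y_k-y_\ell$, respectively, and add. With the identity

$$
(p_ky_k-p_\ell y_\ell)\xi+(p_kx_k-p_\ell x_\ell)\eta=(p_k+p_\ell)\xi\eta+(p_k-p_\ell)^2
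$$

and $\gamma:=4c+m(p_k+p_\ell)$, this results in

$$
\alpha_x\xi^2+\gamma\xi\eta+\alpha_y\eta^2+m(p_k-p_\ell)^2=0. \tag{13}
$$

By the Cauchy–Schwarz inequality, $\gamma^2\le(8+2m)\varepsilon\le\frac83\kappa\varepsilon$. Now (10) and (12) give

$$
\gamma^2<1.23-\tfrac43d<1.25-0.9d\le4(0.56-0.2d)^2\le4\alpha_x\alpha_y .
$$

Thus the quadratic form in $(\xi,\eta)$ in (13) is positive definite, and $\xi=\eta=0$. Both $x$ and $y$ are constant outside $\{i,j\}$, as required. ∎

**Remark 5.** Some restriction on $m$ is necessary. For $m\ge4$, the vectors $x=e_1-e_2$ and $y=e_3-e_4$ show that $\kappa_m\ge(m+6)/2$, which exceeds $\underline\kappa_m$ for $m=4,5$. We do not determine $\theta_m$ for $4\le m\le9$. In this range, the bounds above confine $\tau_m$ to an interval of length less than $0.04$.

## 4 Convergence of the Power Iteration

*Hilbert's projective metric* on $\mathbb K_m\setminus\{0\}$ is

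$$
d_{\mathcal H}(A,A'):=\inf\{\log(b/a):\ a,b>0,\ aA'\preceq A\preceq bA'\}.
$$

It has a direct meaning for metric learning: after rescaling, $M_A$ and $M_{A'}$ agree up to the factor $\exp(d_{\mathcal H}(A,A')/2)$. On $\mathbb K_m^\circ$, it can be written as

$$
d_{\mathcal H}(A,A')=\log\max_{x,y\in V_m\setminus\{0\}}\frac{(x^{\mathrm T}Ax)(y^{\mathrm T}A'y)}{(x^{\mathrm T}A'x)(y^{\mathrm T}Ay)}. \tag{14}
$$

### 4.1 A Rate for All Datasets

**Lemma 6.** *For $K,K'\in\mathbb K_m\setminus\{0\}$, it holds that*

$$
d_{\mathcal H}(\Lambda_m(K),\Lambda_m(K'))\le\min\{2\log\kappa_m,\ \tau_m\,d_{\mathcal H}(K,K')\}.
$$

*Proof:* By (4), the quotient in (14) equals

$$
\frac{\langle\delta(K),\delta(x)\rangle\,\langle\delta(K'),\delta(y)\rangle}{\langle\delta(K'),\delta(x)\rangle\,\langle\delta(K),\delta(y)\rangle},
$$

which is at most $\kappa_m^2$ by (9). The second bound follows from Theorem 13, since $\tanh(\frac12\log\kappa_m)=\tau_m$. ∎

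**Theorem 7.** *Let $\rho:=\tau_m\tau_n<1$. For every $X$ with $Y\ne0$, the following holds.*

1. *$\mathcal T$ maps $\mathbb K_m^\circ$ into itself and is $\rho$-Lipschitz there with respect to $d_{\mathcal H}$.*
2. *Up to scaling, there is exactly one learned matrix $A$. It lies in $\mathbb K_m^\circ$ and belongs to $\lambda_1$.*
3. *For every $A^0\succeq0$ with $\mathcal F(A^0)\ne0$, the iterates (2) satisfy*
$$
d_{\mathcal H}(A^t,A)\le2\rho^{\,t-1}\log(\min\{m,n\}+2),\qquad t\ge1 .
$$
4. *$\lambda_2\le\rho\lambda_1$.*

*Proof:* 1. The map $A\mapsto Y^{\mathrm T}AY$ sends $\mathbb K_m^\circ$ into $\mathbb K_n\setminus\{0\}$. It is linear and order preserving, so it does not increase $d_{\mathcal H}$. By (5) and Lemmas 1 and 6, $\mathcal F:\mathbb K_m^\circ\to\mathbb K_n^\circ$ is $\tau_n$-Lipschitz. Likewise, $\mathcal G:\mathbb K_n^\circ\to\mathbb K_m^\circ$ is $\tau_m$-Lipschitz.

2\. The nonnegative matrix $DD^{\mathrm T}$ has a nonnegative eigenvector $w$ for $\lambda_1$. By (6), $L(w)$ is a learned matrix. Any learned matrix $A$ has $\mathcal F(A)\ne0$, hence $\mathcal F(A)\in\mathbb K_n^\circ$ and $A\in\mathbb K_m^\circ$. By part 1, two learned matrices have distance zero.

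3\. Both $A^1$ and $A$ lie in $\Lambda_m(\mathbb K_m\setminus\{0\})$, and both are images under $\mathcal G$ of elements of $\Lambda_n(\mathbb K_n\setminus\{0\})$. Lemma 6 gives $d_{\mathcal H}(A^1,A)\le2\log\min\{\kappa_m,\kappa_n\}$. It remains to use $\overline\kappa_m\le m+2$ and part 1.

4\. Let $E\in\mathbb S_m$ be an eigenvector for $\lambda_2$ that is not a multiple of $A$. Let $\sigma>0$ be the difference between the largest and smallest values of $x^{\mathrm T}Ex/x^{\mathrm T}Ax$ on $V_m\setminus\{0\}$. By (14), $d_{\mathcal H}(A+sE,A)=s\sigma+O(s^2)$ as $s\downarrow0$. Since $\mathcal T(A+sE)$ is a multiple of $A+s(\lambda_2/\lambda_1)E$, the claim follows from part 1. ∎

Since $\tau_m\le e^{-2/\kappa_m}\le e^{-2/(m+2)}$, the bound in part 3 decreases by a factor of at least $e$ within $\lceil\min\{m,n\}/2\rceil+1$ iterations. For ten features, as in the reduced dataset of [1], the rate is below $\tau_{10}=2\sqrt2-2<0.83$, whatever the number of samples.

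### 4.2 Slowest Datasets

**Theorem 8.** *For all $m,n\ge3$, it holds that*

$$
\max_{X:\,Y\ne0}\ \frac{\lambda_2}{\lambda_1}=\tau_m\tau_n=\tan^2\frac{\theta_m}2\,\tan^2\frac{\theta_n}2 .
$$

*The maximum is attained by a dataset of rank two. For this dataset and a suitable $A^0\in\mathbb K_m^\circ$, we have $d_{\mathcal H}(A^t,A)\ge(\tau_m\tau_n)^t$ for all $t\ge0$.*

*Proof:* Let $x,y\in V_m$ attain $\theta_m$, scaled so that $\|\delta(x)\|_2=\|\delta(y)\|_2=1$. Put $q:=\cos\theta_m\in(0,1)$ and $h_{k\ell}:=(x_k-x_\ell)(y_k-y_\ell)$. Then $\delta(x+sy)=\delta(x)+2sh+s^2\delta(y)$. Stationarity of the cosine under $x\mapsto x+sy$ and under $y\mapsto y+sx$ gives

$$
\langle h,\delta(y)\rangle=q\langle h,\delta(x)\rangle,\qquad \langle h,\delta(x)\rangle=q\langle h,\delta(y)\rangle .
$$

Hence $h$ is orthogonal to both $\delta(x)$ and $\delta(y)$.

Choose $x',y'\in V_n$ and define $q',h'$ in the same way. For $X:=xx'^{\mathrm T}+yy'^{\mathrm T}$, we get

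$$
D=\delta(x)\delta(x')^{\mathrm T}+\delta(y)\delta(y')^{\mathrm T}+2hh'^{\mathrm T}.
$$

With $w_\pm:=\delta(x)\pm\delta(y)$ and $w'_\pm:=\delta(x')\pm\delta(y')$, the orthogonality yields

$$
D^{\mathrm T}w_\pm=(1\pm q)w'_\pm,\qquad Dw'_\pm=(1\pm q')w_\pm .
$$

By (6), $L(w_\pm)$ are eigenvectors of $\mathcal T$ with eigenvalues $(1\pm q)(1\pm q')$. Since $A:=L(w_+)\succeq0$, it is the learned matrix and belongs to $\lambda_1$. The ratio of the two eigenvalues is $\tau_m\tau_n=\rho$. Together with Theorem 7, this proves the formula.

Finally, take $A^0=L(\delta(x))$. Then $A^t$ is a positive multiple of $L(w_++\rho^tw_-)$. The quadratic form of the latter matrix takes the values $(1+q)(1\pm\tau_m\rho^t)$ at $x$ and $y$, while that of $A$ equals $1+q$ at both. Using (14) and $\tau_m\ge1/\mu_m\ge\frac12$, we conclude that

$$
d_{\mathcal H}(A^t,A)\ge\log\frac{1+\tau_m\rho^t}{1-\tau_m\rho^t}\ge2\tau_m\rho^t\ge\rho^t .\qquad∎
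$$

Theorems 4 and 8 together prove (3).

**Remark 9.** For $m,n\ge10$, Lemma 3 makes a slowest dataset explicit. It vanishes except for the block

$$
\begin{pmatrix}\nu_m\nu_n+1&\nu_m\nu_n-1\\ \nu_m\nu_n-1&\nu_m\nu_n+1\end{pmatrix}.
$$

The eigenvalues are continuous in $X$ and do not change if a constant is added to all entries. So the supremum remains $\tau_m\tau_n$ for positive, generic data.

The gap depends on using all pairs in (1). If one feature pair $\{k,\ell\}$ and one sample pair $\{i,j\}$ are omitted, then for $X=e_ke_i^{\mathrm T}+e_\ell e_j^{\mathrm T}$ the nonzero part of $D$ consists of two equal disjoint blocks, and $\lambda_2=\lambda_1$.

## 5 Learned Distances

### 5.1 Range of the Model

The following theorem shows that the learned matrices fill the whole image of $\mathbb E_m\setminus\{0\}$ under $L$, subject only to a rank condition. The minimization over triangular matrices in its proof is borrowed from operator scaling [6].

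**Theorem 10.** *A matrix $A$ is a learned matrix of some $X\in\mathbb R^{m\times n}$ if and only if $A=\Lambda_m(K)$ for some $K\in\mathbb K_m$ with $1\le\operatorname{rank}K\le n-1$.*

*Proof:* Necessity follows from (5) with $K=\lambda_1^{-1}Y\mathcal F(A)Y^{\mathrm T}$.

Conversely, write $K=UU^{\mathrm T}$, where $U$ has $p\le n-1$ linearly independent columns in $V_m$. By Lemma 1, $C:=U^{\mathrm T}AU$ is positive definite. Multiplying $U$ from the right by an orthogonal matrix, we may assume $C=\operatorname{diag}(c_1,\dots,c_p)$.

Fix $Z_0\in\mathbb R^{n\times p}$ with orthonormal columns in $V_n$. On the lower triangular $p\times p$ matrices $T$ with positive diagonal, consider

$$
J(T):=\tfrac14\|\delta(ZCZ^{\mathrm T})\|_2^2-\sum_jc_j\log T_{jj},\qquad Z:=Z_0T .
$$

By (4) and Lemma 1, the first term is at least

$$
\tfrac14(\operatorname{tr}ZCZ^{\mathrm T})^2\ge\tfrac14(\min_jc_j)^2\|T\|_2^4.
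$$

Thus $J(T)\to\infty$ if $\|T\|_2\to\infty$ or some $T_{jj}\to0$, and $J$ has a minimizer $T$.

At the minimizer, put $B:=\Lambda_n(ZCZ^{\mathrm T})$. For $i\ge j$, we obtain

$$
0=\frac{\mathrm d}{\mathrm ds}J\big(T(I_p+se_ie_j^{\mathrm T})\big)\Big|_{s=0}=c_j\,(Z^{\mathrm T}BZ-I_p)_{ij}.
$$

By symmetry, $Z^{\mathrm T}BZ=I_p$. The dataset $X:=UZ^{\mathrm T}$ satisfies $Y=X$. Hence (5) gives $\mathcal F(A)=B$ and $\mathcal G(B)=\Lambda_m(UU^{\mathrm T})=A$. ∎

### 5.2 Comparison With Weighted Euclidean Distances

For $w\in\mathbb R^m_{>0}$, we call $W=P_m\operatorname{diag}(w)P_m$ a *weight matrix*. If two samples have the same sum of entries, as histograms do, then $M_W^2(x,y)=\sum_kw_k(x_k-y_k)^2$. In general, this formula holds after the mean of each sample is subtracted.

**Theorem 11.** *Let $A=\Lambda_m(K)$ be a learned matrix and consider the weight matrix $W:=\Lambda_m^0(K)$. The eigenvalues of $A$ relative to $W$ on $V_m$ are of the form $1+\eta_j$, with $\eta_j\ge0$ and $\sum_j\eta_j\le1$. In particular,*

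$$
M_W\le M_A\le\sqrt2\,M_W .
$$

*For even $m\ge4$, the constant $\sqrt2$ cannot be lowered, even with another choice of the weight matrix.*

*Proof:* Let $\Omega:=\operatorname{diag}(\omega(K))$ and $S:=\operatorname{tr}K$. By Lemma 1, the $\eta_j$ are the eigenvalues of the compression of $2\Omega^{-1/2}K\Omega^{-1/2}\succeq0$ to $\Omega^{1/2}V_m$. They are therefore nonnegative, and Jensen's inequality gives

$$
\sum_j\eta_j\le\sum_k\frac{2K_{kk}}{S+mK_{kk}}\le m\,\frac{2S/m}{2S}=1 .
$$

For even $m\ge4$, take $y\in V_m$ with entries $\pm1$. By Theorem 10, $A:=\Lambda_m(yy^{\mathrm T})=2mP_m+2yy^{\mathrm T}$ is a learned matrix. Suppose that $W\preceq A\preceq tW$ for a weight matrix with weights $w$. Testing with $e_k-e_\ell$, where $y_k=y_\ell$, gives $w_k+w_\ell\le4m$. Averaging over these pairs yields $\sum_kw_k\le2m^2$. Testing with $y$ gives $4m^2\le t\sum_kw_k$. Hence $t\ge2$. ∎

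Thus the part of $A$ that is not a reweighting has total relative size at most one, summed over all directions and independently of $m$ and $n$. To identify the weights, we introduce

$$
\beta:=\frac{mn\|Y\|_\infty^2}{\|Y\|_2^2}\ge1,\qquad r:=\frac{\|Y\|_2^2}{\|Y\|_{\mathrm{op}}^2}.
$$

Here $\beta$ compares the largest squared entry with the average one, and $r$ is the stable rank. Further, let $R_{ki}:=Y_{ki}^2$ and

$$
N:=(mI_m+\mathbf 1_m\mathbf 1_m^{\mathrm T})\,R\,(nI_n+\mathbf 1_n\mathbf 1_n^{\mathrm T})\,R^{\mathrm T}.
$$

Each column of $N\neq0$ is either positive or zero. Applying the Perron–Frobenius theorem to the principal submatrix of the nonzero columns, we see that $N$ has a positive eigenvector $w$, unique up to scaling.

**Theorem 12.** *Let $A$ be the learned matrix of $X$.*

1. *It holds that $d_{\mathcal H}(A,P_m)\le\log(3+4\beta)$, and $\mathcal T$ is $\big(1-\frac1{2+2\beta}\big)$-Lipschitz on $\mathbb K_m^\circ$ with respect to $d_{\mathcal H}$.*
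2. *The weight matrix $W:=P_m\operatorname{diag}(w)P_m$, which depends only on the absolute values $|Y_{ki}|$, satisfies*
$$
d_{\mathcal H}(A,W)\le48\beta^2/r .
$$

*Proof:* We begin with a common estimate. Let $K'\in\mathbb K_n\setminus\{0\}$ and $S':=\operatorname{tr}K'$. Take either $B=\Lambda_n^0(K')$ and $c=2$, or $B=\Lambda_n(K')$ and $c=4$. By Lemma 1 and $K'\preceq S'P_n$, we have

$$
S'P_n\preceq B\preceq P_n\operatorname{diag}(b)P_n
$$

for a positive vector $b$ with $\sum_ib_i=cnS'$. For $K:=YBY^{\mathrm T}$, this implies $K_{kk}\le cnS'\|Y\|_\infty^2$ and $\operatorname{tr}K\ge S'\|Y\|_2^2$. Therefore

$$
(\operatorname{tr}K)P_m\preceq\Lambda_m^0(K)\preceq(1+c\beta)(\operatorname{tr}K)P_m. \tag{15}
$$

The same holds with the roles of samples and features exchanged.

1\. By (15) with $c=4$ and Lemma 1, all matrices $\mathcal G(\Lambda_n(K'))$ are within distance $\log(3+4\beta)$ of $P_m$. This includes $A$. By Theorem 13, the linear map $\mathcal G\circ\Lambda_n$ contracts by the factor $(2+4\beta)/(4+4\beta)$. By (5), so does $\mathcal T$.

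2\. Define $\mathcal F^0$ and $\mathcal G^0$ by (5) with $\Lambda^0$ in place of $\Lambda$, and put $B^0:=\mathcal F^0(W)$. The diagonal of $Y^{\mathrm T}WY$ is $R^{\mathrm T}w$. Hence $B^0$ is the weight matrix with weights $(nI_n+\mathbf 1_n\mathbf 1_n^{\mathrm T})R^{\mathrm T}w$, and

$$
\mathcal G^0(B^0)=P_m\operatorname{diag}(Nw)P_m=\lambda W\qquad\text{for some }\lambda>0.
$$

So (15) with $c=2$ applies to both $W$ and $B^0$. They are within distance $\log(1+2\beta)$ of $P_m$ and $P_n$, respectively.

Let $\eta:=2(1+2\beta)/r$. For $K':=Y^{\mathrm T}WY$, it follows that $2\|K'\|_{\mathrm{op}}\le\eta\operatorname{tr}K'$, and hence $2K'\preceq\eta B^0$. In the same way, $2YB^0Y^{\mathrm T}\preceq\eta\lambda W$. Lemma 1 now gives

$$
B^0\preceq\mathcal F(W)\preceq(1+\eta)B^0,\qquad \lambda W\preceq\mathcal G(B^0)\preceq(1+\eta)\lambda W .
$$

Since $\mathcal G$ preserves the order, $d_{\mathcal H}(W,\mathcal T(W))\le2\log(1+\eta)\le2\eta$. By part 1,

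$$
d_{\mathcal H}(W,A)\le2\eta+\Big(1-\frac1{2+2\beta}\Big)d_{\mathcal H}(W,A).
$$

Consequently, $d_{\mathcal H}(W,A)\le8(1+\beta)(1+2\beta)/r\le48\beta^2/r$. ∎

For example, suppose that $Y$ has entries $\pm1$. Then $\beta=1$ and $w=\mathbf 1_m$. After rescaling, the learned distance on $V_m$ is Euclidean up to the factor $e^{24/r}$, whatever cluster structure the signs encode.

## 6 Conclusions

The graph Laplacian model is governed by the cone of Euclidean distance matrices. The maximal angle of this cone determines the exact worst-case rate of the power iteration for all $m,n\ge3$. The elements of the cone are, subject to a rank condition, exactly the edge weights that can be learned.

By Theorems 11 and 12, slow convergence and a large departure from the Euclidean distance both require outlying entries. Even then, the model only reweights features, up to a factor $\sqrt2$. The value of $\theta_m$ for $4\le m\le9$ remains open.

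## A Supplementary Material

The following result holds for closed, convex, pointed cones with nonempty interior; see [4] or [13, Theorem 4]. We state the case that we use.

**Theorem 13 (Birkhoff–Hopf).** *Let $\Phi:\mathbb S_n\to\mathbb S_m$ be linear and map $\mathbb K_n\setminus\{0\}$ into a subset of $\mathbb K_m\setminus\{0\}$ of $d_{\mathcal H}$-diameter at most $\Delta<\infty$. Then*

$$
d_{\mathcal H}(\Phi(K),\Phi(K'))\le\tanh(\Delta/4)\,d_{\mathcal H}(K,K')
$$

*for all $K,K'\in\mathbb K_n\setminus\{0\}$ with $d_{\mathcal H}(K,K')<\infty$.*
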